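# Which drifts are in a ball? Tailored divergences in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion model, an alternative model is a distortion of the drift, and its relative entropy is the expected energy of that distortion. We ask whether the divergences which Kruse, Schneider and Schweizer tailored to Weibull and lognormal risks can also be read off the energy. For a divergence generated by $y\psi(\log y)$, with $\psi$ convex and log-concave, this is possible if and only if $(\log\psi)'(x)=O(x^{-2/3})$. The lognormal divergence fails this test. Two models can have identically distributed energies although one is arbitrarily close to the reference model and the other is infinitely far from it. For the whole generalized lognormal family we determine the optimal energy conditions up to constant factors. As an application, we find the energy constraint that keeps a given moment of the Black–Scholes price finite.

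## 1 Introduction

Robust control in continuous time rests on one identity. If an alternative model adds a drift $h$ to the Brownian motion of the reference model, its Kullback–Leibler (KL) divergence is the expectation of the energy $K=\frac12\int h_t^2\,dt$ (Föllmer, 1985; Hansen et al., 2006). A ball of probability measures thus becomes a budget for a control.

For lognormal risks this budget is too generous, since every KL ball contains models with infinite mean. Kruse, Schneider and Schweizer (2015) therefore constructed $F$-divergences that are adapted to the tail of the reference model. Their analysis, like the toolkit in Kruse et al. (2021), is static. But the best-known lognormal model, that of Black and Scholes, is a diffusion. Which drifts are in a tailored ball around it?

The tailored divergences are essentially of the form $E_\eta[\psi(\ell)]$, where $\ell$ is the log-likelihood ratio of the alternative model $\eta$. Since $\ell$ equals $K$ plus a fluctuation that is typically of order $\sqrt K$, the obvious guess is $E_\eta[\psi(K)]$. Earlier work covers the two ends of the scale. For power functions $\psi$, the guess follows from the inequalities of Burkholder, Davis and Gundy (1972). Exponential $\psi$ corresponds to moments of a stochastic exponential, for which Grigelionis and Mackevičius (2003) give a Novikov-type criterion with an enlarged constant. The lognormal weight $\exp(c\sqrt x)$ lies in between, where we know of no sharp results.

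Our first contribution locates the point at which the guess fails. It is correct exactly when $(\log\psi)'(x)=O(x^{-2/3})$. This includes the Weibull divergences and the generalized lognormal divergences of order $r\ge3$. Beyond this point, no criterion based on the distribution of $K$ can decide whether the divergence is finite.

Our second contribution is to find the best conditions that remain available. For the lognormal divergence with volatility $\sigma$ and moment parameter $\theta$, put $p=\theta\sigma$ and $\|h\|=\sqrt{2K}$. We prove that, for all alternative models,

$$
\frac1C\,E_\eta\Big[e^{p\|h\|-\frac43p^{3/2}\|h\|^{1/2}}\Big]\le 1+D_F(\eta|\nu)\le C\,E_\eta\Big[e^{p\|h\|+\frac43p^{3/2}\|h\|^{1/2}}\Big].
$$

Neither weight can be improved by a factor tending to infinity, however slowly. We obtain the same precision for every $1<r<3$. A second transition occurs at $r=5/3$, below which the first zero of the Airy function enters the answer.

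The proofs use Burkholder's method of special functions (see Osękowski, 2012). The role of the Airy function for Brownian motion near a curved barrier is known from Groeneboom (1989), Ferrari and Spohn (2005) and Maillard and Zeitouni (2016). Our survival estimate, Lemma A.3(ii), is of the type found there. The main new tools are matching inequalities that hold for every stopping time.

Section 2 sets up the problem. Section 3 gives the threshold and Section 4 the optimal weights. Section 5 treats the Black–Scholes model, and Section 6 concludes. The proofs are in the Appendix.

## 2 Concepts and Definitions

### 2.1 The Problem

The reference model $\nu$ is Wiener measure on $C[0,1]$, with coordinate process $W$. An alternative model is a probability measure $\eta\ll\nu$, with density $L$. By Girsanov's theorem there is an adapted process $h$ such that $\tilde W_t=W_t-\int_0^th_s\,ds$ is a Brownian motion under $\eta$ and, $\eta$-almost surely,

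$$
\ell:=\log L=\int_0^1h_t\,d\tilde W_t+K,\qquad K:=\frac12\int_0^1h_t^2\,dt<\infty. \tag{1}
$$

A *weight* is a nondecreasing function $w:[0,\infty)\to(0,\infty)$. We want to compare the divergence of $\eta$ with quantities of the form $E_\eta[w(K)]$.

Constants $C$ may change from line to line but never depend on $\eta$. We write $f\asymp g$ if $g/C\le f\le Cg$.

### 2.2 Divergence Measures

For convex $F$ with $F(1)=0$, let $D_F(\eta|\nu)=E_\nu[F(L)]$.

**Definition 2.1.** A function $\psi=e^V$ on $\mathbb R$ is *admissible* if $\psi$ is convex, $V$ is concave and $C^2$, and $V'$ is positive and bounded. The function $F$ is *of type $\psi$* if $F(y)-y\psi(\log y)$ is bounded on $(0,\infty)$.

Throughout, $F$ is of type $\psi$ for an admissible $\psi$. Then $D_F(\eta|\nu)$ and $E_\eta[\psi(\ell)]$ differ by a bounded amount. Since $D_F\ge0$ and $\eta(\ell\le-\log2)\le1/2$, we have

$$
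1+D_F(\eta|\nu)\asymp E_\eta[\psi(\ell)]. \tag{2}
$$

The tailored divergences of Kruse et al. (2015) have $F(y)=ay\,\Phi^{-1}(\log y)^\theta+\text{const}$ for large $y$. Here $\Phi$ is the leading term of the negative log-density of the risk, and $\theta$ is the order of the moment to be controlled. The main examples are the following.

| Divergence | $\psi(x)$ for large $x$, up to a constant factor |
|---|---|
| KL | $x$ |
| Weibull, shape $k\in(0,1)$ | $x^{\theta/k}$ |
| Generalized lognormal, order $r>1$ | $\exp(cx^\beta)$, with $\beta=1/r$ and $c=\theta\sigma r^{1/r}$ |
| Polynomial, $\alpha>1$ | $e^{(\alpha-1)x}$ |

The ordinary lognormal case is $r=2$. The two convexity conditions amount to $0\le(1/V')'\le1$. All four examples satisfy this for large $x$, so they extend to admissible functions on $\mathbb R$.

## 3 What's in a ball: When the energy decides

We begin with bounds that hold for every admissible $\psi$. Put

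$$
u(x)=\operatorname{arsinh}\sqrt{V'(x)}.
$$

Let $x^0_\pm$ solve $\dot x=e^{\pm2u(x)}$ with $x(0)=0$, and define the weights $w^0_\pm(t)=\psi(x^0_\pm(t))$.

**Proposition 3.1.** *For every $\eta\ll\nu$,*

$$
C^{-1}E_\eta[w^0_-(K)]\le E_\eta[\psi(\ell)]\le3\,E_\eta[w^0_+(K)].
$$

For polynomial divergence, $w^0_\pm(t)$ is a multiple of $\exp\big((\alpha-1)(\sqrt\alpha\pm\sqrt{\alpha-1})^2t\big)$. The factor $(\sqrt\alpha+\sqrt{\alpha-1})^2$ is familiar from Grigelionis and Mackevičius (2003), who take the exponential moment under $\nu$.

If $\psi$ grows slowly enough, the two bounds agree up to a constant. The next proposition shows that this is the only situation in which the energy determines whether the divergence is finite.

**Proposition 3.2.** *The following are equivalent.*

*(a) $V'(x)=O(x^{-2/3})$ as $x\to\infty$.*

*(b) $1+D_F(\eta|\nu)\asymp E_\eta[\psi(K)]$, uniformly over $\eta\ll\nu$.*

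*(c) Whether $D_F(\eta|\nu)$ is finite depends only on the law of $K$ under $\eta$.*

*If they fail, then for every $\kappa>0$ there are models $\eta,\eta'$, equivalent to $\nu$, under which $K$ has the same law and for which*

$$
D_F(\eta|\nu)\le\kappa,\qquad D_F(\eta'|\nu)=\infty.
$$

Condition (a) holds for the KL and Weibull divergences. For the generalized lognormal divergences it holds if and only if $r\ge3$.

### 3.1 Discussion

In the lognormal case the failure is caused by feedback from the noise to the drift. If $K=t$ is deterministic, then $\ell$ is normal with mean $t$ and variance $2t$. Convexity of $\psi$ and concavity of $V$ give

$$
\psi(t)\le E_\eta[\psi(\ell)]\le\psi(t)\,e^{tV'(t)^2},
$$

and the last factor is bounded for $r\ge2$.

The following heuristic explains the exponent in (a). Measure time by the energy spent, and keep the drift switched on only while $\ell-K$ stays above a curve $b$. The probability of reaching energy $t$ is then roughly $\exp(-\frac14\int_0^t\dot b^2)$. This offsets the weight $e^{V(t)}$ if $\dot b=2\sqrt{V'}$. On the surviving paths, $\psi(\ell)$ exceeds $\psi(K)$ by a factor of about $e^{V'b}$. For $V(t)=t^\beta$, the exponent $V'b$ is of order $t^{(3\beta-1)/2}$, which is bounded precisely when $\beta\le1/3$.

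## 4 What's in a ball: Construction of optimal weights

We now consider the generalized lognormal divergences that Proposition 3.2 excludes. Thus $V(x)=cx^\beta+\text{const}$ for large $x$, with $c>0$ and $1/3<\beta<1$. Put $\gamma=(1-\beta)/2$, and let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Definition 4.1.** Let $x_\pm$ solve

$$
\dot x=e^{\pm2u(x)}\mp\epsilon_\pm(x),\qquad \epsilon_\pm=\frac{\omega\,e^{\pm8u/3}\,|u'|^{2/3}}{\sinh u\,\cosh u}, \tag{3}
$$

with an initial value so large that the right-hand side exceeds $1/2$ from there on. Set $w_\pm(t)=\psi(x_\pm(t))$.

Another initial value changes $w_\pm$ only by a bounded factor.

**Proposition 4.2.** *Let $1<r<3$.*

*(i) For every $\eta\ll\nu$,*

$$
C^{-1}E_\eta[w_-(K)]\le1+D_F(\eta|\nu)\le C\,E_\eta[w_+(K)].
$$

*(ii) Let $w$ be a weight with $w(t)/w_+(t)\to0$. For every $\kappa>0$ there is a model with $E_\eta[w(K)]\le w(0)+\kappa$ and $D_F(\eta|\nu)=\infty$.*

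*(iii) Let $w$ be a weight with $w(t)/w_-(t)\to\infty$. For every $\kappa>0$ there is a model with $D_F(\eta|\nu)\le\kappa$ and $E_\eta[w(K)]=\infty$.*

So $w_+$ gives an optimal sufficient condition for finite divergence, and $w_-$ gives an optimal necessary one. Shrinking the radius does not help. The next result makes the weights explicit.

**Corollary 4.3.** *As $t\to\infty$,*

$$
\log w_\pm(t)=ct^\beta\pm\frac{4(c\beta)^{3/2}}{1+\beta}\,t^{(3\beta-1)/2}+R_\pm(t),
$$

*where $R_\pm(t)=o(t^{(3\beta-1)/2})$, and $R_\pm$ is bounded if $2\le r<3$. Moreover,*

$$
\log\frac{w^0_\pm(t)}{w_\pm(t)}\sim\pm\frac{3\omega\,\gamma^{2/3}(c\beta)^{5/6}}{1+\gamma}\,t^{(5\beta-3)/6}.
$$

*In particular, the weights of Proposition 3.1 are optimal if and only if $r\ge5/3$.*

Taking $\beta=1/2$ and $c=p\sqrt2$ gives the inequalities stated in the introduction.

## 5 Application to worst-case analysis

Let $S=e^{\sigma W_1}$ be the Black–Scholes price, up to a constant factor. Fix $\theta>0$, put $p=\theta\sigma$, and let $F$ be of lognormal type, so that $\psi(x)$ is a multiple of $e^{p\sqrt{2x}}$ for large $x$.

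A deterministic drift multiplies $E[S^\theta]$ by at most $e^{p\|h\|}$. One might therefore expect a bound on $E_\eta[e^{p\|h\|}]$ to keep this moment finite. It does not, and the correct weight is

$$
w_*(t)=\exp\Big(p\sqrt{2t}+\tfrac43\,p^{3/2}(2t)^{1/4}\Big).
$$

**Proposition 5.1.** *(i) For every $\eta\ll\nu$,*

$$
E_\eta[S^\theta]\le C\big(1+D_F(\eta|\nu)\big)\le C'\,E_\eta[w_*(K)].
$$

*(ii) Let $w$ be a weight with $w(t)/w_*(t)\to0$. For every $\kappa>0$ there is a model with $E_\eta[w(K)]\le w(0)+\kappa$ and $E_\eta[S^\theta]=\infty$.*

The gap found in Section 4 is therefore visible in the price itself. With $\theta=1$, it separates energy budgets with a finite worst-case mean from budgets with an infinite one.

## 6 Conclusion

The link between relative entropy and drift energy extends, up to constants, to the Weibull divergences and to generalized lognormal divergences of order at least three. For the remaining generalized lognormal divergences, including the ordinary one, the law of the energy does not determine whether the divergence is finite. The weights $w_-$ and $w_+$ describe how much it does determine. Our arguments rely on the continuity of the density process and do not cover models with jumps.

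## Appendix A. Proofs

### A.1 Reduction to stopping times

Let $Y$ be a Brownian motion with $Y_0=0$ and $\langle Y\rangle_t=2t$, and let $X_t=t+Y_t$. Dots denote derivatives in $t$.

The stochastic integral in (1) has quadratic variation $2K$. By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Ch. V), on an extended probability space we can write $(K,\ell)=(\tau,X_\tau)$ for a finite stopping time $\tau$.

The process $e^{-X}$ is a positive martingale, and $s\mapsto\psi(-\log s)$ is convex and decreasing. Optional stopping and Jensen's inequality give

$$
E\psi(X_{\tau'})\le E\psi(X_\tau)\qquad\text{for finite stopping times }\tau'\le\tau. \tag{4}
$$

By (4), Fatou's lemma and monotone convergence, it suffices to prove Propositions 3.1 and 4.2(i) for bounded $\tau$.

Conversely, stopping times can be turned into models.

**Lemma A.1.** *Let $\tau_j\le n_j$, $j\ge1$, be stopping times of the natural filtration of $Y$. Let $p_j>0$ with $p_0:=1-\sum_{j\ge1}p_j>0$. There are a model $\eta$ equivalent to $\nu$ and a random index $N$ with $\eta(N=j)=p_j$ such that:*

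- *$K=\ell=0$ on $\{N=0\}$;*
- *given $N=j\ge1$, the pair $(K,\ell)$ has the law of $(\tau_j,X_{\tau_j})$.*

*Moreover, $D_F(\eta|\nu)\le\sum_{j\ge1}p_j\big(E\psi(X_{\tau_j})+C\big)$.*

*Proof.* Choose $\varepsilon_j$ strictly decreasing to $0$, with $\varepsilon_j\le1/(2+n_j)$. Let $B_j$ be an event determined by $|W_{\varepsilon_j}-W_{\varepsilon_{j+1}}|$, with probability $p_j/(p_0+\dots+p_j)$. These events are independent, and only finitely many occur. Let $N$ be the largest $j$ for which $B_j$ occurs, or $0$ if there is none. Then $\nu(N=j)=p_j$, and for $j\ge1$ the event $\{N=j\}$ is known at time $\varepsilon_j$.

On $\{N=j\}$, put $H_j=\sqrt{2n_j/(1-\varepsilon_j)}$ and

$$
\hat Y_s=H_j\big(W_{\varepsilon_j+2s/H_j^2}-W_{\varepsilon_j}\big)-2s,\qquad0\le s\le n_j. \tag{5}
$$

Let $h=H_j$ from time $\varepsilon_j$ until $s$ reaches $\tau_j(\hat Y)$, and let $h=0$ otherwise. The drift is bounded on each $\{N=j\}$, so its stochastic exponential has conditional mean one given $N$. It defines $\eta$.

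We have $K=\tau_j(\hat Y)$ and $\ell=K+\hat Y_K$. By Girsanov's theorem, $\hat Y$ stopped at $K$ has under $\eta$ the conditional law of $Y$ stopped at $\tau_j$. The last claim follows from $F(1)=0$ and Definition 2.1. ∎

We use the lemma together with the following *selection principle*. Suppose $I_n\to\infty$ and $J_n/I_n\to0$, and let $0<\delta<1$. Pass to a subsequence with $I_j\ge2^j\max(1,J_j)$ and put $p_j=\delta/I_j$. Then

$$
\sum_{j\ge1} p_j\le\delta,\qquad\sum_{j\ge1} p_jJ_j\le\delta,\qquad\sum_{j\ge1} p_jI_j=\infty.
$$

Finally, consider $C^1$ functions $U$ and $b$, with $\dot b=2\lambda$. If $G(t,y)=e^{U(t)}g(t,y-b(t))$, then $(\partial_t+\partial_y^2)G=e^U\mathcal Lg$, where

$$
\mathcal Lg=g_t+g_{zz}-2\lambda g_z+\dot Ug. \tag{6}
$$

If $\mathcal Lg\le0$ and $g$ is bounded below, Itô's formula shows that $G(t,Y_t)$ is a supermartingale, provided its initial value is integrable.

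### A.2 Proofs of Section 3

Put $\Gamma(\zeta)=(\zeta-1)e^\zeta$ for $\zeta\ge0$ and $\Gamma(\zeta)=-1$ for $\zeta\le0$.

**Lemma A.2.** *Let $\lambda>0$ be $C^1$ and nonincreasing. Let $\dot U=\lambda^2$, $\dot b=2\lambda$ and $b(0)=0$. For every bounded stopping time $\tau$,*

$$
E\Big[e^{U(\tau)}\,\Gamma\big(\lambda(\tau)(Y_\tau-b(\tau))\big)\Big]\le0.
$$

*Proof.* The derivative $\Gamma'$ is locally Lipschitz, so Itô's formula applies to $g=\Gamma(\lambda z)$. We have

$$
\mathcal Lg=\dot\lambda z\,\Gamma'+\lambda^2(\Gamma''-2\Gamma'+\Gamma).
$$

For $z>0$ the bracket vanishes and the first term is nonpositive. For $z<0$ the expression equals $-\lambda^2$. Since $g\ge-1$ and $g(0,0)<0$, the claim follows. ∎

**Proof of Proposition 3.1.** Fix a sign and write $x=x^0_\pm$, $U=V(x)$, $w=e^U$ and $b=\pm(x-t)$. Then $\dot b=2\lambda$ and $\dot U=\lambda^2$, where

$$
\lambda=e^{\pm u}\sinh u=\pm\tfrac12\big(e^{\pm2u}-1\big).
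$$

This function increases with $u$, so it is nonincreasing in $t$. Thus Lemma A.2 applies.

For the plus sign, let $\zeta=\lambda(\tau)(X_\tau-x(\tau))$. We have $V'(x)=\sinh^2u\le\lambda/2$. By concavity of $V$,

$$
\psi(X_\tau)\le w(\tau)\,e^{\max(\zeta,0)/2}\le w(\tau)\big(3+\Gamma(\zeta)\big).
$$

Taking expectations gives the upper bound.

For the minus sign, apply Lemma A.2 to $-Y$, so that $\zeta=\lambda(\tau)(x(\tau)-X_\tau)$. Since $1+\Gamma\ge0$ and $1+\Gamma(2)>2$, we obtain $E[w(\tau);\zeta\ge2]\le\frac12Ew(\tau)$.

On $\{\zeta<2\}$ we have $X_\tau>x-2/\lambda$. It remains to show that $\psi(x-2/\lambda)\ge\psi(x)/C$. If $u\le1/10$, then $2V'/\lambda=e^{2u}-1\le1/2$, and convexity of $\psi$ gives $\psi(x-2/\lambda)\ge\psi(x)/2$. If $u>1/10$, then $2/\lambda$ is bounded, and the claim follows because $V'$ is bounded. ∎

**Proof of Proposition 3.2.** Assume (a). Then $u(x)\le C(1+x)^{-1/3}$ for $x\ge0$. Hence $x^0_\pm(t)\asymp t$ and $|x^0_\pm(t)-t|\le Ct^{2/3}$. Using (a) again gives $w^0_\pm\asymp\psi$, so (b) follows from Proposition 3.1 and (2). Clearly (b) implies (c).

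Suppose that (a) fails. Choose $n\to\infty$ along a sequence for which $v=V'(n)$ satisfies $v^{3/2}n\to\infty$. Let $v_0=\sup V'$ and put

$$
m=\frac n{2(1+v_0)},\qquad y=\sqrt{vmn/2},\qquad B=\{Y_m\ge y\}.
$$

Then $y\le n/2$, and both $vy$ and $vn\asymp y^2/n$ tend to infinity. Define $\tau=m$ on $B^c$. On $B$, define

$$
\tau=\inf\{t\ge m:Y_t\le y/2\}\wedge(n-y/2).
$$

Let $I_n=E\psi(\tau+Y_\tau)$ and $J_n=E\psi(\tau-Y_\tau)$.

On $B$ we have $Y_\tau\ge y/2$ and $\tau+y/2\le n$. Since $V'\ge v$ on $(-\infty,n]$,

$$
\psi(\tau-Y_\tau)\le\psi(\tau-y/2)\le e^{-vy}\psi(\tau+y/2)\le e^{-vy}\psi(\tau+Y_\tau).
$$

To treat $B^c$, bound $V$ by its tangent at $n$:

$$
E\psi(m-Y_m)\le\psi(n)\,e^{-vn+vm+v^2m}\le\psi(n)\,e^{-vn/2}.
$$

A Gaussian tail bound gives $P(B)\ge e^{-y^2/(2m)}/C=e^{-vn/4}/C$. Given $B$, we have $\tau=n-y/2$ with probability tending to one, because $y^2/n\to\infty$. In that case $\tau+Y_\tau\ge n$. Therefore $I_n\ge\psi(n)e^{-vn/4}/C$, and

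$$
J_n/I_n\le e^{-vy}+Ce^{-vn/4}\to0.
$$

Since $J_n\ge\psi(-\log2)/2$, we also have $I_n\to\infty$.

Choose $p_j$ by the selection principle. Apply Lemma A.1 to the stopping times $\tau(-Y)$ to obtain $\eta$, and to $\tau(Y)$ to obtain $\eta'$. The energy has the same law under both models. We have $D_F(\eta|\nu)\le(1+C)\delta$, while $D_F(\eta'|\nu)=\infty$ by (2). This proves the last assertion and shows that (c) fails. ∎

### A.3 Proofs of Section 4

Call a curve $b$ *regular* if, for large $t$, the function $\lambda=\dot b/2$ is $C^2$ and

$$
\lambda\asymp t^{-\gamma},\qquad-\dot\lambda\asymp t^{-1-\gamma},\qquad\ddot\lambda=O(t^{-2-\gamma}).
$$

For such a curve put $\mu=(-\dot\lambda)^{1/3}$ and $\Lambda_b=\lambda^2+\omega\mu^2$. Then $\mu\asymp t^{-(1+\gamma)/3}$ and $\dot\mu/\mu=O(1/t)$. Both $\lambda/\mu$ and $t\mu^2$ are of order $t^{(1-2\gamma)/3}$ and tend to infinity.

Let $A(\xi)$ be the positive multiple of $\mathrm{Ai}(\xi-\omega)$ with $\int_0^\infty A^2=1$. It satisfies

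$$
A''=(\xi-\omega)A,\qquad A(0)=0,\qquad A'(0)>0.
$$

It is positive on $(0,\infty)$, and $A$ and $A'$ decay faster than exponentially.

**Lemma A.3.** *Let $b$ be regular. Let $U$ be increasing and $C^1$ on $[0,\infty)$, with $\dot U\asymp t^{-2\gamma}$ for large $t$. Let $t_0$ be sufficiently large.*

*(i) If $t(\Lambda_b-\dot U)\to\infty$, there is a constant $C$ such that, for all bounded stopping times $\tau$,*

$$
E\Big[e^{U(\tau)+\lambda(\tau)(Y_\tau-b(\tau))/2};\ \tau\ge t_0\Big]\le C\,Ee^{U(\tau)}.
$$

*(ii) If $t(\dot U-\Lambda_b)\to\infty$, then $T=\inf\{t\ge t_0:Y_t\le b(t)\}$ satisfies $e^{U(n)}P(T>n)\to\infty$ as $n\to\infty$.*

*Proof of (i).* For $z\ge0$ define

$$
\xi=\mu z,\qquad d=\frac1{t\mu^2},\qquad k=\frac\lambda\mu\big(A(\xi)+d\,\xi\big),\qquad g_1=e^{\lambda z}k.
$$

The small linear term keeps $k$ from decaying too fast. Substituting into (6) gives

$$
e^{-\lambda z}\mathcal Lg_1=k_t+k_{zz}+\mu^2(\omega-\xi)k-(\Lambda_b-\dot U)k.
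$$

By the Airy equation,

$$
k_{zz}+\mu^2(\omega-\xi)k=\frac\lambda{\mu t}\,\xi(\omega-\xi).
$$

The logarithmic derivatives of $\lambda$, $\mu$ and $d$ are $O(1/t)$, so

$$
k_t\le\frac Ct\Big(k+\frac\lambda\mu\,\xi|A'(\xi)|\Big).
$$

There is a constant $C'$ with

$$
C\xi|A'(\xi)|+\xi(\omega-\xi)\le C'A(\xi)\qquad\text{for all }\xi\ge0.
$$

Indeed, the left side is negative for large $\xi$. On bounded intervals it is $O(\xi)$, and there $A(\xi)\asymp\xi$. Altogether, for $t\ge t_0$ and $z\ge0$,

$$
\mathcal Lg_1\le\big(C''/t-(\Lambda_b-\dot U)\big)\,g_1\le0.
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On the strip $0\le\lambda z\le1$ we have $g_1=O(1)$, $\partial_zg_1=O(\lambda)$ and $\dot\lambda z=O(1/t)=O(\lambda^2)$. The product rule therefore gives $\mathcal L(\chi(\lambda z)g_1)\le C\lambda^2$ for all $z\in\mathbb R$. Since $\dot U\asymp\lambda^2$, a large constant $M$ makes

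$$
g=\chi(\lambda z)\,g_1-M
$$

satisfy $\mathcal Lg\le0$.

Next we bound $g_1$ from below on $\{\lambda z\ge1\}$. If $\xi\le1$, then $A(\xi)\ge\xi/C$, so $g_1\ge e^{\lambda z}/C$. If $\xi>1$, then

$$
g_1\ge d\,e^{\lambda z}\ge d\,e^{\lambda/(2\mu)}e^{\lambda z/2}\ge e^{\lambda z/2},
$$

because $1/d$ and $\lambda/\mu$ both grow like powers of $t$. Thus $e^{\lambda z/2}\le C(g+M+1)$ for all $z$.

The function $G$ associated with $g$ has at most exponential growth in $y$. Optional stopping gives

$$
E[G(\tau,Y_\tau);\tau\ge t_0]\le E|G(t_0,Y_{t_0})|<\infty.
$$

Since $Ee^{U(\tau)}\ge e^{U(0)}$, assertion (i) follows.

*Proof of (ii).* We use two known facts.

First, the equation $d\Xi_s=2(A'/A)(\Xi_s)\,ds+\sqrt2\,dB_s$, with $B$ a standard Brownian motion, has a stationary solution with marginal density $A^2$ that stays in $(0,\infty)$. This is the diffusion of Ferrari and Spohn (2005, (1.1)–(1.3)) run at double speed.

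Second, suppose $d\tilde Y=D_t\,dt+\sqrt2\,d\tilde B$ on $[t_0,n]$, with $D$ adapted and $\tilde B$ a standard Brownian motion. Then the relative entropy of the law of $\tilde Y$ with respect to that of $Y$ is at most

$$
\mathcal H_0+\tfrac14E\int_{t_0}^nD_t^2\,dt,
$$

where $\mathcal H_0$ is the relative entropy of the laws at time $t_0$ (Föllmer, 1985; Lehec, 2013).

For large $n$, put

$$
\rho(t)=\min\big(1/\mu(t),\sqrt{n+1-t}\big),\qquad s(t)=\int_{t_0}^t\rho^{-2},\qquad\tilde Y_t=b(t)+\rho(t)\,\Xi_{s(t)}.
$$

Then $\rho(t_0)=1/\mu(t_0)$ and $\rho(n)=1$. In particular, $\mathcal H_0$ is finite and does not depend on $n$. The drift of $\tilde Y$ is

$$
D=2\lambda+\dot\rho\,\Xi+2\rho^{-1}(A'/A)(\Xi).
$$

Let $m_0=\int A'^2$, $m_1=\int\xi A^2$ and $m_2=\int\xi^2A^2$, with integrals over $(0,\infty)$. Integration by parts gives $m_0+m_1=\omega$, $\int AA'=0$ and $\int\xi AA'=-1/2$. Hence

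$$
\tfrac14ED^2=\lambda^2+m_1\lambda\dot\rho+m_0\rho^{-2}+\tfrac14m_2\dot\rho^2-\frac{\dot\rho}{2\rho}.
$$

On $[t_0,n]$, these terms integrate as follows:

$$
\int\lambda\dot\rho\le\lambda(n)+\int\mu^3\rho\le C+\int\mu^2,\qquad\int\rho^{-2}\le\int\mu^2+\log(n+1),
$$

$$
\int\dot\rho^2\le C+\log(n+1),\qquad-\int\frac{\dot\rho}\rho=\log\rho(t_0).
$$

The third bound uses that the squared derivative of $1/\mu$ is $O(t^{(2\gamma-4)/3})$, which is integrable.

The process $\tilde Y$ stays above $b$. So $-\log P(T>n)$ is at most its relative entropy, and

$$
-\log P(T>n)\le\int_{t_0}^n\Lambda_b\,dt+C\log n.
$$

By hypothesis, $\big(U(n)-\int_{t_0}^n\Lambda_b\big)/\log n\to\infty$. This proves (ii). ∎

**Proof of Proposition 4.2.** Fix a sign and write $x=x_\pm$, $\epsilon=\epsilon_\pm$, $U=V(x)$ and $b=\pm(x-t)$.

*Step 1: the curve $b$ is critical.* With $\lambda_0=e^{\pm u}\sinh u$, equation (3) gives

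$$
\lambda=\lambda_0-\epsilon/2,\qquad\dot U=\lambda_0^2\mp\epsilon\sinh^2u.
$$

For large $x$, each of $u$, $\lambda_0$ and $\epsilon$ is a power of $x$ times a function of $x^{-\gamma}$ that is analytic and positive at $0$. The exponents are $-\gamma$, $-\gamma$ and $(\gamma-2)/3$. Since $x\sim t$, the curve $b$ is regular and $\dot U\asymp t^{-2\gamma}$.

Using $\lambda_0\mp\sinh^2u=\sinh u\cosh u$, we get

$$
\dot U-\lambda^2=\omega\,e^{\pm8u/3}|u'|^{2/3}-\epsilon^2/4.
$$

Moreover,

$$
\dot\lambda=\dot x\,\big(e^{\pm2u}u'-\epsilon'/2\big)=e^{\pm4u}u'\,\big(1+O(t^{(4\gamma-2)/3})\big).
$$

Together these yield

$$
\dot U=\Lambda_b+O(t^{(2\gamma-4)/3})=\Lambda_b+O(1/t). \tag{7}
$$

Now let $\overline b=b+t^{2\gamma}$ and $\underline b=b-t^{2\gamma}$. These shifts change $\lambda$ by $\gamma t^{2\gamma-1}$. The relative change in $\lambda$ and in $\dot\lambda$ is $O(t^{3\gamma-1})$, which tends to zero because $\gamma<1/3$. So both curves are regular. Since $\mu=o(\lambda)$, the change in $\lambda^2$ dominates the change in $\mu^2$, and

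$$
\Lambda_{\overline b}-\Lambda_b\asymp t^{\gamma-1}\asymp\Lambda_b-\Lambda_{\underline b}.
$$

By (7), Lemma A.3(i) applies to $\overline b$ and Lemma A.3(ii) applies to $\underline b$. Because $V'(t)\asymp t^{-2\gamma}$, shifts of this size do not affect the weight:

$$
\psi\big(x(t)+O(t^{2\gamma})\big)\asymp w_\pm(t). \tag{8}
$$

*Step 2: assertion (i).* Let $\overline\lambda=\dot{\overline b}/2$, and let $\tau$ be bounded.

For the plus sign, put $\zeta=\overline\lambda(\tau)(Y_\tau-\overline b(\tau))$. For $t\ge t_0$ we have $V'(t+\overline b(t))\le\overline\lambda(t)/2$. Concavity of $V$ and (8) give

$$
\psi(X_\tau)\le Cw_+(\tau)\big(1+e^{\zeta/2}\big)\qquad\text{on }\{\tau\ge t_0\}.
$$

By (4), the event $\{\tau<t_0\}$ contributes at most $E\psi(X_{t_0})<\infty$. Lemma A.3(i) now gives the upper bound.

For the minus sign, apply Lemma A.3(i) to $-Y$, with $\zeta=\overline\lambda(\tau)(-Y_\tau-\overline b(\tau))$. By Markov's inequality there is a constant $R$ with

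$$
E[w_-(\tau);\tau\ge t_0,\ \zeta\ge R]\le\tfrac12Ew_-(\tau).
$$

On $\{\tau\ge t_0,\ \zeta<R\}$ we have

$$
X_\tau\ge x(\tau)-\tau^{2\gamma}-R/\overline\lambda(\tau)\ge x(\tau)-C\tau^{2\gamma}.
$$

By (8), $Ew_-(\tau)\le2w_-(t_0)+CE\psi(X_\tau)$. Together with (2), this gives the lower bound.

*Step 3: assertions (ii) and (iii).* Let $T$ be the passage time of Lemma A.3(ii) for $\underline b$. Put $\tau_n=T\wedge n$ and $M_n=Ew_\pm(\tau_n)$, so that $M_n\to\infty$. On $\{T>t_0\}$ we have $Y_{\tau_n}\ge\underline b(\tau_n)$.

For the plus sign, (8) gives

$$
E\psi(\tau_n+Y_{\tau_n})\ge\big(M_n-w_+(t_0)\big)/C.
$$

On the other hand, $Ew(\tau_n)=o(M_n)$, since $w=o(w_+)$ and $M_n\to\infty$. The selection principle and Lemma A.1 prove (ii).

For the minus sign, $\tau_n-Y_{\tau_n}\le x(\tau_n)+\tau_n^{2\gamma}$ on $\{T>t_0\}$. Hence

$$
E\psi(\tau_n-Y_{\tau_n})\le CM_n+E\psi(t_0-Y_{t_0})=O(M_n),
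$$

whereas $Ew(\tau_n)/M_n\to\infty$. The selection principle and Lemma A.1, applied to $\tau_n(-Y)$, prove (iii). ∎

**Proof of Corollary 4.3.** We have $e^{\pm2u}=1\pm2\sqrt{c\beta}\,x^{-\gamma}+O(x^{-2\gamma})$ and

$$
\epsilon_\pm\sim\omega\,\gamma^{2/3}(c\beta)^{-1/6}x^{(\gamma-2)/3}.
$$

Integrating (3) gives

$$
x_\pm(t)=t\pm\frac{2\sqrt{c\beta}}{1-\gamma}\,t^{1-\gamma}+O\big(t^{1-2\gamma}+t^{(1+\gamma)/3}\big). \tag{9}
$$

A Taylor expansion of $V$ at $t$ yields the first formula, with

$$
R_\pm(t)=O\big(1+t^{2\beta-1}+t^{(5\beta-3)/6}\big).
$$

This is $o(t^{(3\beta-1)/2})$, and it is bounded for $\beta\le1/2$.

The derivatives of the inverse functions of $x_\pm$ and $x^0_\pm$ both tend to one, and their difference is asymptotic to $\pm\epsilon_\pm$. Thus $x^0_\pm(t)-x_\pm(t)\sim\pm\int^t\epsilon_\pm$. Multiplying by $V'(t)=c\beta t^{\beta-1}$ gives the second formula. ∎

### A.4 Proofs of Section 5

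**Proof of Proposition 5.1.** By Corollary 4.3, $w_*\asymp w_+$.

(i) Let $q=p+1$ and $\ell^+=\max(\ell,0)$. On $\{W_1\le q+\sqrt{2\ell^+}\}$ we have $S^\theta\le C(1+\psi(\ell))$. On the complement, $W_1>q$ and $L\le e^{(W_1-q)^2/2}$. The complement therefore contributes at most

$$
\int_q^\infty e^{(y-q)^2/2+py-y^2/2}\,dy=e^{q^2/2-q}
$$

to $E_\eta[S^\theta]$. Now use (2) and Proposition 4.2(i).

(ii) Take $U$, $\underline b$ and $T$ from the proof of Proposition 4.2, with the plus sign. The function $\pi(t)=w_+(t)P(T>t)$ is locally bounded and tends to infinity. So we can let $m\to\infty$ along a sequence with $\sup_{t\le m}\pi(t)\le2\pi(m)$.

Put $n=m+m^{3/4}$. Let $\tau=T$ on $\{T\le m\}$ and $\tau=n$ otherwise, and set $I=w_+(n)P(T>m)$. Since $\dot U\asymp t^{-1/2}$, we have $I\ge\pi(m)\exp(m^{1/4}/C)$, while

$$
E[w_+(T);T\le m]\le w_+(0)+\int_0^m\dot U\,\pi\,dt\le Cm^{1/2}\pi(m).
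$$

Thus $I\to\infty$, and $Ew_+(\tau)\le2I$ for large $m$. It follows that $Ew(\tau)=o(I)$.

Use these stopping times in Lemma A.1, and condition on the value of $N$ that selects $\tau$. Let $\varepsilon\le1/n$ be the time at which the drift starts. The event $\{T>m,\ Y_n\ge Y_m\}$ has probability $\frac12P(T>m)$. On this event, (9) gives

$$
Y_n\ge\underline b(m)=\tfrac83\sqrt{c/2}\;n^{3/4}+O(n^{1/2}),\qquad c=p\sqrt2.
$$

By (5), on the same event,

$$
p\,(W_1-W_\varepsilon)=p\sqrt{1-\varepsilon}\;\frac{2n+Y_n}{\sqrt{2n}}\ge\log w_*(n)-C.
$$

Given $N$, the variable $W_\varepsilon$ is symmetric and independent of the later increments. It therefore contributes a factor $E[e^{pW_\varepsilon}\mid N]\ge1$. So the conditional expectation of $S^\theta$ is at least $I/C$, while that of $w(K)$ is $o(I)$. The selection principle completes the proof. ∎
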